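# The existence of ε-solutions to approximately convex quasiequilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hai and Khanh proved that multivalued quasiequilibrium problems on a compact convex set have ε-solutions under continuity and convexity assumptions. We keep their continuity assumptions, but require only that the feasible sets and the sets of feasible improving points contain midpoints up to an error δ. For inner product norms, if no improving point lies within a radius larger than $(2+\sqrt2)\delta$ of the current state, there is an ε-solution that is feasible up to that radius. No smaller constant works in all dimensions. For an arbitrary normed space we determine the best constant up to an absolute factor, and it is finite exactly when the space is B-convex. For inner product norms and under a Lipschitz-type bound, we also find the sharp logarithmic cost of an additive error in quasiconvexity.

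*Keywords:* Quasiequilibrium problems, ε-solutions, approximately convex sets, B-convexity, approximate fixed points.

## 1. Introduction and preliminaries

Existence theorems for quasiequilibrium problems usually combine continuity with convexity. Hai and Khanh [10, Theorem 2.1] obtained ε-solutions of multivalued vector problems in Hausdorff topological vector spaces. They assumed a convex-valued constraint map with open fibres and upper semicontinuous closure, and an objective that is quasiconvex at the level ε. The continuity of the constraint map has been weakened in various ways, see Cubiotti [8], Castellani and Giuli [5], and Castellani, Giuli and Pappalardo [6]. Cotrina and Svensson [7] used a finite intersection property for the objective. All these results keep convex constraint values. We relax convexity instead, and ask how much accuracy is lost when it holds only up to an error δ.

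Passing to convex hulls gives no uniform answer. Dilworth, Howard and Roberts [9] showed that in every $n$-dimensional normed space, a set that is convex up to δ can lie at Hausdorff distance about $\delta\log_2 n$ from its hull. In infinite dimension this distance can be infinite. Selection and fixed point theorems for nonconvex values were proved by Michael [11] and Semenov [15], see also [14]. Their paraconvexity conditions concern convex combinations of arbitrarily many points, and require the defect to be small relative to the scale. A fixed error δ allows discrete sets, which paraconvexity excludes.

We show that a two-point condition gives a loss proportional to δ, with a factor independent of dimension and diameter, precisely in B-convex spaces. The existence proof combines Michael's successive approximation [11] with Maurey's sampling argument [13]. The lower bounds use the approximate affinity of entropy, an idea we take from [9].

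The rest of this section sets up the problem and proves the fixed point theorem we need. Section 2 contains the existence theorems and their sharpness. Section 3 gives two applications.

Throughout, $X$ and $Z$ are real Hausdorff topological vector spaces, and $Y$ is a linear metric space with invariant metric $d$. The set $A\subseteq X$ is nonempty, compact and convex. The set $C\subsetneq Y$ is closed and has nonempty interior. The multifunctions $K:A\to2^X$, $T:A\to2^Z$ and $F:T(A)\times X\times A\to2^Y$ have nonempty values.

Errors are measured by a norm $\|\cdot\|$ on $X$, with closed unit ball $\mathbb B$ and distance $\operatorname{dist}$. *This norm need not be related to the topology of $X$*, to which all topological terms refer. For $\varepsilon,\rho\ge0$ put

$$K_A(x)=A\cap K(x),\qquad W_\varepsilon=\{v\in Y: d(v,Y\setminus-\operatorname{int}C)\le\varepsilon\},$$

$$P_\varepsilon(x)=\{y\in K_A(x):F(t,y,x)\cap W_\varepsilon=\emptyset\ \text{ for all }t\in T(x)\},$$

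$$E_\rho=\{x\in A:x\in\operatorname{cl}(K(x)+\rho\mathbb B)\}.$$

Thus $P_\varepsilon(x)$ consists of the feasible points that improve on $x$ by more than ε.

**Definition 1.1.** A point $\bar x$ is an *$(\varepsilon,\rho)$-solution* if $\bar x\in E_\rho$ and $P_\varepsilon(\bar x)=\emptyset$.

**Remark 1.1.** The $(\varepsilon,0)$-solutions are the ε-solutions of type 1 of problem (QEP1) in [10], with test points $y\in A\cap K(\bar x)$. This is what the proof in [10] provides. The restriction to $A$ is void when $K(A)\subseteq A$, and cannot be omitted in general: take $A=[0,1]$, $K\equiv\mathbb R$, $C=\mathbb R_+$ and $F(t,y,x)=\{x-y\}$.

We write usc and lsc for upper and lower semicontinuous. A map $Q:A\to2^A$ has *open fibres* if every $Q^{-1}(y)=\{x:y\in Q(x)\}$ is open in $A$. The continuity assumptions of [10, Theorem 2.1] are:

**(C1)** $T$ and each $F(\cdot,y,\cdot)$, $y\in A$, are usc with compact values;

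**(C2)** $\operatorname{cl}K(\cdot)$ is usc, and $K_A$ has nonempty values and open fibres.

**Lemma 1.1.** *Under* (C1) *and* (C2), *$P_\varepsilon$ has open fibres and $E_\rho$ is closed. Hence the set of $(\varepsilon,\rho)$-solutions is compact.*

*Proof.* Let $y\in P_\varepsilon(x_0)$. The set $\{(t,x):F(t,y,x)\cap W_\varepsilon=\emptyset\}$ is open and contains the compact set $T(x_0)\times\{x_0\}$. So it contains a product of neighbourhoods of $T(x_0)$ and $x_0$. Since $T$ is usc and $K_A^{-1}(y)$ is open, $y\in P_\varepsilon(x)$ for all $x$ near $x_0$.

If $x_0\in A\setminus E_\rho$, choose a symmetric open neighbourhood $V$ of $0$ with $x_0\notin K(x_0)+\rho\mathbb B+V+V+V$. For $x$ near $x_0$ we have $x\in x_0+V$ and $K(x)\subseteq K(x_0)+V$. Then $x\notin K(x)+\rho\mathbb B+V$, so $x\notin E_\rho$.

Finally, the solution set is $E_\rho\setminus\bigcup_yP_\varepsilon^{-1}(y)$. □

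**Definition 1.2.** Let $\alpha,\delta\ge0$. A set $S\subseteq X$ is *$(\alpha,\delta)$-midconvex* if for all $y,z\in S$ there is $w\in S$ with

$$\Big\|w-\frac{y+z}2\Big\|\le\alpha\|y-z\|+\delta.\tag{1}$$

When $\alpha=0$ we say *δ-midconvex*.

Set

$$\alpha_0=\frac{\sqrt2-1}{2},\qquad c(\alpha)=\frac{1}{\sqrt2\,(\alpha_0-\alpha)}\quad(0\le\alpha<\alpha_0),$$

so that $c(0)=2+\sqrt2$. Let $\kappa=\kappa(X)$ be the least integer $k\ge1$ with the following property: for every finite $U\subseteq\mathbb B$, each point of $\operatorname{conv}U$ is within $1/2$ of an average of $2^k$ points of $U$, repetitions allowed. Put $\kappa=\infty$ if there is no such $k$.

**Remark 1.2.** A normed space is *B-convex* if it does not contain almost isometric copies of $\ell_1^n$ for all $n$. By Pisier's theorem [12], this is equivalent to having Rademacher type $p$ for some $p>1$. It is known that $\kappa<\infty$ exactly in this case, see [4,1]. Indeed, under type $p$ with constant $b$, symmetrization bounds the expected error of an average of $2^k$ independent samples by $2b\,2^{-k(1-1/p)}$. Conversely, the barycentre of the basis of a good copy of $\ell_1^n$, $n=2^{k+2}$, violates the property for $k$.

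We shall work in three cases:

* **(I)** the norm comes from an inner product, $\alpha<\alpha_0$, and $\rho_*:=c(\alpha)\delta$;
* **(II)** $\kappa<\infty$, $\alpha=0$, and $\rho_*:=2\kappa\delta$;
* **(III)** the norm is arbitrary and $\alpha=\delta=0$.

Call $s:A\to A$ *simple* if $s(x)=\sum_{i=1}^m\beta_i(x)y_i$, where $y_i\in A$ and $(\beta_i)$ is a continuous partition of unity. A simple map has a fixed point, by Brouwer's theorem on $\operatorname{conv}\{y_i\}$. Also, $x\mapsto\|s(x)-y\|$ is continuous for every $y$.

Suppose that $s$ is simple, $Q$ has open fibres, and $\operatorname{dist}(s(x),Q(x))<r$ for all $x$. The open sets $Q^{-1}(y)\cap\{x:\|s(x)-y\|<r\}$, $y\in A$, cover $A$. A partition of unity subordinate to a finite subcover gives a simple map $s'$ with

$$s'(x)\in\operatorname{conv}\{y\in Q(x):\|y-s(x)\|<r\}\qquad(x\in A).\tag{2}$$

**Lemma 1.2.** *In case* (I), *let $Q_0,\dots,Q_n:A\to2^A$, $n\ge1$, have open fibres. Assume that for $j<n$, $x\in A$ and $y,z\in Q_j(x)$, some $w\in Q_{j+1}(x)$ satisfies* (1). *Assume also that, for some $a\in A$, $\operatorname{dist}(a,Q_0(x))<r$ for all $x$. Then there is $x\in\operatorname{conv}Q_{n-1}(x)$ with*

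$$\operatorname{dist}(x,Q_n(x))<c(\alpha)\delta+\theta^nr,\qquad\text{where }\ \theta=\frac{1+2\alpha}{\sqrt2}<1.$$

*Proof.* Put $r_0=r$ and $r_{j+1}=\theta r_j+\delta$. Starting from $s_0\equiv a$, we construct simple maps with $\operatorname{dist}(s_j(x),Q_j(x))<r_j$. Given $s_j$, obtain $s_{j+1}$ by applying (2) to $s_j$, $Q_j$ and $r_j$.

Fix $x$ and write $m=s_{j+1}(x)$. By (2), $m$ is the mean of a finitely valued random point $\xi\in Q_j(x)$ with $\|\xi-s_j(x)\|<r_j$. Its variance satisfies

$$v^2:=\mathbb E\|\xi-m\|^2\le\mathbb E\|\xi-s_j(x)\|^2<r_j^2.$$

For an independent copy $\xi'$,

$$\mathbb E\Big\|m-\frac{\xi+\xi'}2\Big\|^2=\frac{v^2}2,\qquad\mathbb E\|\xi-\xi'\|^2=2v^2.$$

By the Cauchy–Schwarz inequality, some $y,z\in Q_j(x)$ therefore satisfy

$$\Big\|m-\frac{y+z}2\Big\|+\alpha\|y-z\|\le\theta v<\theta r_j.$$

The corresponding $w\in Q_{j+1}(x)$ has $\|m-w\|<r_{j+1}$, which completes the induction.

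Since $1/(1-\theta)=c(\alpha)$, we have $r_n\le c(\alpha)\delta+\theta^nr$. Any fixed point of $s_n$ has the required properties. □

Our main tool is the following approximate form of Browder's fixed point theorem [3].

**Theorem 1.1.** *Let $Q:A\to2^A$ have open fibres and nonempty $(\alpha,\delta)$-midconvex values. In cases* (I) *and* (II), *for every $\sigma>\rho_*$ there is $x\in\operatorname{conv}Q(x)$ with $\operatorname{dist}(x,Q(x))<\sigma$. In case* (III), *$Q$ has a fixed point.*

*Proof.* Fix $a\in A$. Finitely many fibres cover $A$, so for some $r$ we have $\operatorname{dist}(a,Q(x))<r$ for all $x$. In case (I), apply Lemma 1.2 with $Q_j=Q$ and $n$ large.

By induction on $k$, an average of $2^k$ points of a δ-midconvex set is within $k\delta$ of a point of that set. In case (II), the definition of κ shows that the point $s'(x)$ in (2) is at distance less than $r/2$ from an average of $2^\kappa$ points of $Q(x)$. Hence

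$$\operatorname{dist}(s'(x),Q(x))<r/2+\kappa\delta.$$

Iterate this step from $s\equiv a$. The bounds converge to $2\kappa\delta$, so a fixed point of a sufficiently late iterate has the required properties.

In case (III), one application of (2) gives a convex combination $x=\sum\lambda_iy_i$ with $y_i\in Q(x)$. The open set $\bigcap_iQ^{-1}(y_i)$ contains $x$, so it contains a convex combination $x'$ of the $y_i$ with dyadic weights. Then $x'\in Q(x')$ by midconvexity. □

## 2. Main results

**Theorem 2.1.** *Assume* (C1) *and* (C2), *and let $\varepsilon\ge0$. Let $\rho>\rho_*$ in cases* (I) *and* (II), *and $\rho=0$ in case* (III). *Assume that*

(i) *$K_A(x)$ and $P_\varepsilon(x)$ are $(\alpha,\delta)$-midconvex for each $x\in A$;*

(ii) *$P_\varepsilon(x)\cap(x+\rho\mathbb B)=\emptyset$ for each $x\in E_\rho$.*

*Then an $(\varepsilon,\rho)$-solution exists. In cases* (I) *and* (II), *one point is an $(\varepsilon,\sigma)$-solution for all $\sigma>\rho_*$. If all the sets $K_A(x)$ are convex, there is an $(\varepsilon,0)$-solution.*

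*Proof.* Take $\sigma\in(\rho_*,\rho]$ in cases (I) and (II), and $\sigma=0$ in case (III). As in [10], combine the two maps by setting

$$Q(x)=\begin{cases}P_\varepsilon(x),&x\in E_\sigma,\\ K_A(x),&x\in A\setminus E_\sigma.\end{cases}\tag{3}$$

The values of $Q$ are $(\alpha,\delta)$-midconvex. Its fibres

$$Q^{-1}(y)=P_\varepsilon^{-1}(y)\cup\big(K_A^{-1}(y)\setminus E_\sigma\big)$$

are open by Lemma 1.1.

Suppose there is no $(\varepsilon,\sigma)$-solution. Then $Q$ has nonempty values, and Theorem 1.1 gives $x\in A$ and $y\in Q(x)$ with $\|x-y\|\le\sigma$. Since $y\in K(x)$, we have $x\in E_\sigma\subseteq E_\rho$. Thus $y\in P_\varepsilon(x)$, contrary to (ii).

In cases (I) and (II), the sets of $(\varepsilon,\sigma)$-solutions, $\sigma>\rho_*$, are therefore nonempty, compact and nested. So they have a common point.

If all $K_A(x)$ are convex, replace $E_\sigma$ by $E_0$ in (3). The point from Theorem 1.1 satisfies $x\in\operatorname{conv}Q(x)\subseteq K(x)$. Hence $x\in E_0$, and the same contradiction follows. □

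**Remark 2.1.**

(a) Under the assumptions of [10, Theorem 2.1], $K_A(x)$ and $P_\varepsilon(x)$ are convex and $x\notin P_\varepsilon(x)$. Since every vector space carries a norm, that theorem is contained in case (III).

(b) If $\mathbb B$ is bounded in $X$, then $\bigcap_{\sigma>0}E_\sigma=E_0$. Case (I) with $\delta=0$ then gives exactly feasible ε-solutions, although the data need not be convex.

(c) The maps $F$ and $T$ enter only through the open fibres of $P_\varepsilon$. For problem (QEP3) of [10], define $P_\varepsilon$ by the condition $F(t,y,x)\not\subseteq W_\varepsilon$ for all $t\in T(x)$. Lemma 1.1 and Theorem 2.1 then hold, with the same proofs, when $F(\cdot,y,\cdot)$ is lsc instead of usc.

We next make ε explicit and allow an additive error in quasiconvexity. For $x,y\in A$ define the *gap*

$$g(x,y)=\min\{d(v,Y\setminus-\operatorname{int}C):v\in F(t,y,x),\ t\in T(x)\}.$$

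Under (C1) the minimum is taken over a compact set, so $P_\varepsilon(x)=\{y\in K_A(x):g(x,y)>\varepsilon\}$.

**Theorem 2.2.** *Assume* (C1) *and* (C2), *and let the norm come from an inner product. Let $L>0$ and $\delta,\gamma\ge0$. Assume that, for all $x\in A$ and $y,z\in K_A(x)$,*

(i′) *some $w\in K_A(x)$ satisfies $\|w-\frac{y+z}2\|\le\delta$ and $g(x,w)\ge\min\{g(x,y),g(x,z)\}-\gamma$;*

(ii′) *$g(x,y)\le L\|y-x\|$.*

*If $\gamma=0$, there is an $(L\rho,\rho)$-solution for every $\rho>(2+\sqrt2)\delta$. If $\operatorname{diam}A\le R$ and $0<\gamma\le LR$, there is an $(\varepsilon,\rho)$-solution with*

$$\rho=(2+\sqrt2)\delta+\frac\gamma L,\qquad\varepsilon=(2+\sqrt2)L\delta+\gamma\Big(2\log_2\frac{LR}\gamma+2\Big).\tag{4}$$

*Proof.* For $\gamma=0$, apply Theorem 2.1 with $\alpha=0$ and $\varepsilon=L\rho$.

For $\gamma>0$, put $n=\lfloor2\log_2(LR/\gamma)\rfloor+1$. Then $\varepsilon-n\gamma\ge L\rho$, and there is $r>R$ with $2^{-n/2}r\le\gamma/L$. For $0\le j\le n$, let $Q_j$ equal $P_{\varepsilon-j\gamma}$ on $E_\rho$ and $K_A$ elsewhere. These maps have open fibres, as in (3).

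If no $(\varepsilon,\rho)$-solution exists, $Q_0$ has nonempty values. By (i′), Lemma 1.2 applies with $\alpha=0$ and any $a\in A$. It gives $x$ and $y\in Q_n(x)$ with $\|x-y\|<\rho$. Then $x\in E_\rho$, so $g(x,y)>\varepsilon-n\gamma\ge L\rho$, contrary to (ii′). □

We turn to sharpness. Every function $g:A\times A\to[0,\Gamma]$, $\Gamma<\infty$, that is lsc in its first variable is the gap of a problem satisfying (C1). Indeed, take $Y=\mathbb R$, $C=\mathbb R_+$, $T\equiv\{0\}$, and

$$F(0,y,x)=[-\Gamma,-g(x,y)]\quad(y\in A),\qquad F(0,y,x)=\{0\}\quad(y\notin A).$$

So it suffices to specify $K$ and $g$. In particular, if $Q$ has open fibres, then

$$K\equiv A\ \text{ and }\ g(x,y)=\mathbf 1_{Q(x)}(y)\quad\text{give}\quad P_0=Q.\tag{5}$$

Let $\Delta_N$ be the simplex of probability vectors in $\mathbb R^N$, with vertices $e_i$. The entropy $H(p)=\sum p_i\log_2(1/p_i)$ satisfies, by [9, Proposition 2.6],

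$$H(\lambda p+(1-\lambda)q)\le\lambda H(p)+(1-\lambda)H(q)+1\qquad(0\le\lambda\le1).\tag{6}$$

**Lemma 2.1.** *Fix $h>1$. For $a\in\mathbb R_+^N$ with $\min_ia_i=0$, put*

$$S(a)=\{p\in\Delta_N:H(p)+\langle a,p\rangle<h\}.$$

(a) *$S(a)$ is nonempty and $(4/h)$-midconvex for the $\ell_1$-norm.*

(b) *If $a'$ is another such vector and $\|a-a'\|_\infty\le1$, each point of $S(a')$ is within $\ell_1$-distance $4/h$ of a point of $S(a)$.*

(c) *For $p\in S(a)$ and $M>0$ there is an index set $J$ such that $|J|\le2^M$, $a_i\le M$ for $i\in J$, and $\sum_{i\notin J}p_i<h/M$.*

*Proof.* Choose $i$ with $a_i=0$. Then $e_i\in S(a)$. Suppose $H(p)+\langle a,p\rangle<h+1$, and put $p'=(1-t)p+te_i$ with $t=2/(h+1)$. By (6),

$$H(p')+\langle a,p'\rangle<(1-t)(h+1)+1=h,$$

while $\|p-p'\|_1\le2t<4/h$. This applies to midpoints of $S(a)$, again by (6), and to points of $S(a')$. This proves (a) and (b).

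For (c), take $J=\{i:p_i>0,\ \log_2(1/p_i)+a_i\le M\}$. On $J$ we have $p_i\ge2^{-M}$ and $a_i\le M$. The last assertion is Markov's inequality. □

The next theorem shows that $c(\alpha)$ cannot be lowered, either in assumption (ii) or in the feasibility estimate. It also shows that no constant exists once $\alpha\ge\alpha_0$.

**Theorem 2.3.** *Let $\alpha\ge0$ and $c>0$, with $c<c(\alpha)$ if $\alpha<\alpha_0$. There are $\delta>0$, $\rho>c\delta$, and a compact convex set $A$ in a Euclidean space carrying the following problems, all satisfying* (C1) *and* (C2):

(a) *one satisfying* (i) *and* (ii) *for $\varepsilon=0$, with $K\equiv A$ and $P_0(x)\ne\emptyset$ for all $x$;*

(b) *one satisfying* (i) *and* (ii) *for $\varepsilon=0$, with $E_\rho=\emptyset$;*

(c) *if $\alpha=0$, one satisfying* (i′) *and* (ii′) *for $L=1$, $\gamma=0$, with $K\equiv A$ and $P_\rho(x)\ne\emptyset$ for all $x$.*

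*Proof.* Increasing α weakens (i), so we may assume $\alpha\le\alpha_0$. Choose $\tau\in(0,1/7)$ so small that

$$\delta:=\sqrt2(\alpha_0-\alpha)+7\tau\quad\text{and}\quad\rho:=1-7\tau$$

satisfy $\rho>c\delta$. Put $h=4/\tau^2$ and $M=h/\tau^2$. Choose $N$ and $\Lambda>0$ with $2^{M/2}(N^{-1/2}+M/\Lambda)\le\tau$. Define

$$A=\{x\in\mathbb R_+^N:\|x\|\le1\},\qquad a_i(x)=\Lambda\big(x_i-\min_jx_j\big),\qquad D(x)=\{\sqrt p:p\in S(a(x))\},$$

where square roots are taken coordinatewise. The points of $D(x)$ are unit vectors in $A$, so $\operatorname{diam}D(x)\le\sqrt2$. We shall use the inequality $\|\sqrt p-\sqrt q\|^2\le\|p-q\|_1$.

*Step 1: $D(x)$ is far from $x$.* Let $p\in S(a(x))$, and take $J$ from Lemma 2.1(c). Since $\min_jx_j\le N^{-1/2}$, we have $x_i\le N^{-1/2}+M/\Lambda$ on $J$. The Cauchy–Schwarz inequality, on $J$ and on its complement, gives

$$\langle x,\sqrt p\rangle\le2^{M/2}(N^{-1/2}+M/\Lambda)+\sqrt{h/M}\le2\tau.$$

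Hence $\|\sqrt p-x\|\ge\langle\sqrt p-x,\sqrt p\rangle\ge1-2\tau$.

*Step 2: $D(x)$ is $(\alpha_0,\tau)$-midconvex.* For numbers $u\ge v\ge0$, the triangle inequality in $\mathbb R^2$ gives $\sqrt{(u^2+v^2)/2}\le v+(u-v)/\sqrt2$. Thus

$$0\le\sqrt{\frac{u^2+v^2}2}-\frac{u+v}2\le\alpha_0|u-v|.$$

For $y=\sqrt p$ and $z=\sqrt q$ in $D(x)$, the vector $\sqrt{(p+q)/2}$ is therefore within $\alpha_0\|y-z\|$ of $(y+z)/2$. By Lemma 2.1(a), it is within τ of a point of $D(x)$.

*Step 3: regularization.* By compactness there are $x^1,\dots,x^m\in A$ and continuous $b_k:A\to[0,1]$ such that $\max_kb_k\equiv1$ and $\|a(x)-a(x^k)\|_\infty\le1$ on the closed support of $b_k$. For $x$ in that support, Lemma 2.1(b) gives

$$D(x)\subseteq D(x^k)+\tau\mathbb B,\qquad D(x^k)\subseteq D(x)+\tau\mathbb B.\tag{7}$$

Set

$$Q(x)=\bigcup_k\{y\in A:\operatorname{dist}(y,D(x^k))<3\tau b_k(x)\}.$$

This map has open fibres, and $D(x)\subseteq Q(x)\subseteq D(x)+4\tau\mathbb B$. By Step 1,

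$$\operatorname{dist}(x,Q(x))\ge1-6\tau>\rho.\tag{8}$$

Given $y,z\in Q(x)$, choose $y',z'\in D(x)$ within $4\tau$ of them. Step 2 gives $w\in D(x)$ with

$$\Big\|w-\frac{y+z}2\Big\|\le\alpha_0\|y'-z'\|+5\tau\le\alpha(\|y-z\|+8\tau)+\sqrt2(\alpha_0-\alpha)+5\tau.$$

Since $8\alpha<2$, the set $Q(x)$ is $(\alpha,\delta)$-midconvex.

To see that $\operatorname{cl}Q$ is usc, put $V_k(r)=\{y\in A:\operatorname{dist}(y,D(x^k))\le r\}$. As $A$ is convex, $\operatorname{cl}Q(x)$ is the union of the sets $V_k(3\tau b_k(x))$ over those $k$ with $b_k(x)>0$. Let $O$ be an open set containing $\operatorname{cl}Q(x_0)$. Indices with $x_0\notin\operatorname{supp}b_k$ contribute nothing near $x_0$.

For every other index, $V_k(3\tau b_k(x_0))\subseteq O$. This is clear if $b_k(x_0)>0$. If $b_k(x_0)=0$, choose $l$ with $b_l(x_0)=1$. By (7), $V_k(0)\subseteq V_l(2\tau)\subseteq Q(x_0)$. By compactness, these finitely many inclusions in $O$ persist for slightly larger radii. Hence $\operatorname{cl}Q(x)\subseteq O$ for $x$ near $x_0$.

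*Step 4: the problems.* For (a), use (5). For (b), take $K=Q$ and $g\equiv0$. Both claims follow from (8).

For (c), take $K\equiv A$ and

$$g(x,y)=\big(1-6\tau-\operatorname{dist}(y,Q(x))\big)^+.$$

This is lsc in $x$ because $Q$ has open fibres. It satisfies (ii′) by (8), and it exceeds ρ on $Q(x)$.

To check (i′), let $y',z'$ be nearest points to $y,z$ in the compact δ-midconvex set $\operatorname{cl}Q(x)$. Choose $w'\in\operatorname{cl}Q(x)$ within δ of $(y'+z')/2$. Let $w$ be the metric projection onto $A$ of $w'+\frac{y+z}2-\frac{y'+z'}2$. The projection is nonexpansive, so

$$\Big\|w-\frac{y+z}2\Big\|\le\delta,\qquad\|w-w'\|\le\max\{\|y-y'\|,\|z-z'\|\}.$$

This gives (i′) with $\gamma=0$. □

Now let $X$ carry its norm topology. Denote by $c_X\in[0,\infty]$ the infimum of the numbers $c\ge0$ with the following property: whenever $\delta>0$ and $\rho>c\delta$, every problem in $X$ satisfying (C1), (C2), (i) with $\alpha=0$, and (ii) has an $(\varepsilon,\rho)$-solution.

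**Theorem 2.4.** *For every normed space $X\ne\{0\}$,*

$$\frac{\kappa(X)}{516}\le c_X\le2\kappa(X).$$

*In particular, $c_X$ is finite if and only if $X$ is B-convex.*

*Proof.* The upper bound is case (II) of Theorem 2.1. By (5), we have $c_X\ge\rho/\delta$ whenever some $Q:A\to2^A$ has open fibres and nonempty δ-midconvex values, and $\|x-y\|>\rho$ for all $y\in Q(x)$.

On a segment isometric to $[-2,2]$, the map $Q(x)=\{y:|y-x|>1\}$ has these properties for $\rho=1$ and every $\delta>1$. Hence $c_X\ge1$.

Let $k$ be an integer with $20\le k<\kappa$. There are $u_1,\dots,u_N\in\mathbb B$ and $z\in A:=\operatorname{conv}\{u_i\}$ such that every average of $2^k$ of the $u_i$ is at distance more than $1/2$ from $z$. Put $M=k-3$, $h=M/16>1$ and $u(p)=\sum p_iu_i$. The map $u$ is affine and 1-Lipschitz for the $\ell_1$-norm.

Fix $\tau\in(0,1/8)$. The Hahn–Banach theorem and a finite partition of unity give a continuous map $x\mapsto\varphi_x$ from $A$ to the dual unit ball with $\varphi_x(x-z)>\|x-z\|-\tau$. Put

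$$a_i(x)=\frac h\tau\,\big(\varphi_x(u_i-z)\big)^+,\qquad Q(x)=u\big(S(a(x))\big).$$

Here $\min_ia_i(x)=0$ because $z\in\operatorname{conv}\{u_i\}$. The fibres of $Q$ are unions of open sets. Its values are nonempty and δ-midconvex for $\delta=4/h=64/(k-3)$.

Let $y=u(p)$ with $p\in S(a(x))$, and take $J$ from Lemma 2.1(c). Restricting $p$ to $J$ and renormalizing changes it by less than $2h/M=1/8$ in $\ell_1$. Rounding the resulting weights up or down to multiples of $2^{-k}$, with sum 1, changes them by at most $|J|2^{-k}\le1/8$ in $\ell_1$. Thus $y$ is within $1/4$ of an average of $2^k$ of the $u_i$, and so $\|y-z\|>1/4$.

Moreover, $\varphi_x(y-z)\le(\tau/h)\langle a(x),p\rangle<\tau$. Therefore

$$\|x-y\|>\tfrac14-\|x-z\|,\qquad\|x-y\|\ge\varphi_x(x-y)>\|x-z\|-2\tau.$$

Adding these inequalities gives $\|x-y\|>1/8-\tau$. Letting $\tau\to0$, we obtain $c_X\ge(k-3)/512$.

If $\kappa=\infty$, this gives $c_X=\infty$. If $516<\kappa<\infty$, taking $k=\kappa-1$ gives $c_X\ge(\kappa-4)/512\ge\kappa/516$. If $\kappa\le516$, use $c_X\ge1$. The last assertion follows from Remark 1.2. □

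Finally, for $\delta=0$ the tolerance ε in (4) is optimal up to $7\gamma$.

**Theorem 2.5.** *Let $L,R,\gamma>0$ and $h:=2\log_2(LR/\gamma)-5>0$. There is a problem in a Euclidean space, with $K\equiv A$ and $\operatorname{diam}A=R$, that satisfies the assumptions of Theorem 2.2 with $\delta=0$ and has no $(\varepsilon,\rho)$-solution for any $\varepsilon<\gamma h$ and $\rho\ge0$.*

*Proof.* By rescaling, assume $R=\sqrt2$ and $\gamma=1$, so that $L=4\cdot2^{h/2}$. Take $N\ge2^{h+2}$, $A=\Delta_N$ and $J(x)=\{i:x_i<2/N\}\ne\emptyset$. Define

$$g(x,y)=\max\big\{(h-H(p)-L\|y-p\|)^+:p\in\Delta_N,\ \operatorname{supp}p\subseteq J(x)\big\}.$$

Each $p$ is admissible on an open set of $x$, so $g$ is lsc in $x$. It is $L$-Lipschitz in $y$ and takes values in $[0,h]$. Condition (i′) holds with $w=(y+z)/2$. This is trivial if one of the two gaps is zero. Otherwise, average the two maximizers and use (6).

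Let $p$ be admissible with $H(p)<h$. Jensen's inequality gives $\|p\|^2\ge2^{-H(p)}\ge4/N$, so $\langle x,p\rangle<2/N\le\|p\|^2/2$. Hence $\|x-p\|\ge\|p\|/2$, and

$$L\|x-p\|\ge2\cdot2^{(h-H(p))/2}\ge h-H(p).$$

Thus $g(x,x)=0$, and (ii′) follows. Since $g(x,e_i)=h$ for $i\in J(x)$, the set $P_\varepsilon(x)$ is nonempty for all $x$ and all $\varepsilon<h$. □

## 3. Applications

In this section $X$ is a Hilbert space with its norm topology.

### 3.1. Quasivariational inequalities with nonconvex constraints

Assumption (i) involves the constraint and the objective jointly. In the next result approximate convexity is required of the constraint alone, at the price of a logarithm in ε.

**Corollary 3.1.** *Let $\operatorname{diam}A\le R$, $0<\delta\le R$ and $L>0$. Assume* (C2), *and let every $K_A(x)$ be δ-midconvex. Let $T:A\to2^X$ be usc with nonempty compact values in $L\mathbb B$. Then there is $\bar x\in A$ with $\operatorname{dist}(\bar x,K(\bar x))\le(3+\sqrt2)\delta$ and*

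$$\max_{t\in T(\bar x)}\langle t,y-\bar x\rangle\ge-L\delta\Big(2\log_2\frac R\delta+4+\sqrt2\Big)\qquad\text{for all }y\in K_A(\bar x).$$

*Proof.* Take $Y=\mathbb R$, $C=\mathbb R_+$ and $F(t,y,x)=\{\langle t,y-x\rangle\}$. The gap $g(x,y)=(\min_{t\in T(x)}\langle t,x-y\rangle)^+$ is quasiconcave and $L$-Lipschitz in $y$, and vanishes at $y=x$. So Theorem 2.2 applies with $\gamma=L\delta$. □

### 3.2. Approximate fixed points of upper semicontinuous maps

The Kakutani theorem, in the form of Bohnenblust and Karlin [2], is stable with the same constant.

**Corollary 3.2.** *Let $G:A\to2^A$ be usc with nonempty compact δ-midconvex values. Then some $\bar x\in A$ satisfies*

$$\operatorname{dist}(\bar x,G(\bar x))\le(2+\sqrt2)\delta.$$

*No smaller constant works in all Euclidean spaces.*

*Proof.* For $\eta>0$, the map $G^\eta(x)=\bigcup\{G(u):u\in A,\ \|u-x\|<\eta\}$ has open fibres. Fix $\tau>0$. The open sets

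$$\{u\in A:\|u-x'\|<\eta,\ G(u)\subseteq G(x')+\tau\operatorname{int}\mathbb B\},\qquad x'\in A,$$

cover $A$. Choose $\eta'>0$ such that every ball of radius $\eta'$ in $A$ lies in one of them. Then the midpoint of any two points of $G^{\eta'}(x)$ is within $\delta+\tau$ of a point of $G^\eta(x)$.

Take $r>\operatorname{diam}A$ and $n\ge1$ with $2^{-n/2}r<\tau$. Put $\eta_n=\tau$ and, going backwards, $\eta_{j-1}=(\eta_j)'$. Apply Lemma 1.2 to $Q_j=G^{\eta_j}$, with $\alpha=0$ and with $\delta+\tau$ in place of δ. It gives $x,u\in A$ with

$$\|u-x\|<\tau,\qquad\operatorname{dist}(x,G(u))<(2+\sqrt2)(\delta+\tau)+\tau.$$

The graph of $G$ is compact, so letting $\tau\to0$ proves the first assertion. For the second, take $G=\operatorname{cl}Q$, with $Q$ from the proof of Theorem 2.3 for $\alpha=0$. □

## References

[1] Z. Artstein, V. Kadets, B-convexity, convexification of Minkowski averages in a Banach space, and SLLN for random sets, J. Convex Anal. 32 (2025) 61–70.

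[2] H.F. Bohnenblust, S. Karlin, On a theorem of Ville, in: Contributions to the Theory of Games, Princeton University Press, 1950, 155–160.

[3] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[4] R.E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, Israel J. Math. 38 (1981) 304–314.

[5] M. Castellani, M. Giuli, Approximate solutions of quasiequilibrium problems in Banach spaces, J. Global Optim. 64 (2016) 615–620.

[6] M. Castellani, M. Giuli, M. Pappalardo, A Ky Fan minimax inequality for quasiequilibria on finite dimensional spaces, arXiv:1712.03583.

[7] J. Cotrina, A. Svensson, Finite intersection property for bifunctions and existence for quasi-equilibrium problems, arXiv:2002.04769.

[8] P. Cubiotti, Existence of Nash equilibria for generalized games without upper semicontinuity, Internat. J. Game Theory 26 (1997) 267–273.

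[9] S.J. Dilworth, R. Howard, J.W. Roberts, On the size of approximately convex sets in normed spaces, Studia Math. 140 (2000) 213–241.

[10] N.X. Hai, P.Q. Khanh, The existence of ε-solutions to general quasiequilibrium problems.

[11] E. Michael, Paraconvex sets, Math. Scand. 7 (1959) 372–376.

[12] G. Pisier, Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$, C. R. Acad. Sci. Paris Sér. A 277 (1973) 991–994.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. 5.

[14] D. Repovš, P.V. Semenov, On continuous choice of retractions onto nonconvex subsets, arXiv:0810.3895.

[15] P.V. Semenov, Fixed-point theorems for a controlled withdrawal of the convexity of the values of a set-valued map, Sb. Math. 189 (1998) 461–480.
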